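\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket,algorithm,algpseudocode,float}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pn}{\mathcal{P}_n}

\begin{document}

\title{Stabiliser states are PAC-learnable under all stabiliser projectors in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gottesman--Knill theorem computes the probability that any chosen output qubits of a Clifford circuit take given values. Rocchetto (2018) showed that, for an unknown stabiliser input, these probabilities are PAC-learnable in polynomial time when a single qubit is read. We ask what happens when several qubits are read. We show that, for any number of them and under any distribution, the probabilities can be learned to additive accuracy $\gamma$ in time $n^{O(\log(1/\gamma))}$. For fixed $\gamma$ the learner runs in polynomial time and uses $\tilde O(n^d)$ examples, where $d=\lceil\log_2(1/\gamma)\rceil$. If learning parity with noise (LPN) is hard at low noise rates, no polynomial-time learner lowers this exponent below $d-2$. If LPN is hard at even one constant noise rate, no learner runs in time $\mathrm{poly}(n,1/\gamma)$. Both lower bounds hold with exact labels. Unless $\mathsf{NP}=\mathsf{RP}$, an efficient learner cannot output a classically simulatable quantum state, even when only two qubits are read. For fixed $\gamma$ we also learn states prepared with $t$ $T$ gates in time $n^{O(t+1)}$.
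\end{abstract}

\section{Introduction}

Predicting the statistics of a quantum state can be much cheaper than reconstructing it. Aaronson~\cite{aaronson} proved that, in the \textit{Probably Approximately Correct} (PAC) model, $O(n)$ random examples determine the behaviour of an $n$-qubit state on most measurements drawn from the same distribution. His theorem gives no efficient way of turning the examples into predictions.

Rocchetto~\cite{rocchetto} found an efficient way for stabiliser states under two-outcome Pauli measurements, and proposed a connection between classical simulation and learning. These measurements are a small part of what the stabiliser formalism simulates. A Pauli measurement is a Clifford circuit followed by the readout of one qubit. The Gottesman--Knill theorem~\cite{gottesman,ag} also computes the probability that any $k$ output qubits take given values. The corresponding measurement operators are the \textit{stabiliser projectors}. Their expected values include the probabilities of error syndromes, the success probabilities of post-selected Clifford circuits, and fidelities with stabiliser states. Can all of these be learned too?

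A new difficulty appears at $k=2$. Rocchetto's learner reads stabilisers of the state directly from the examples. If the projector $(I+P)(I+Q)/4$ has expected value $1/2$, then exactly one of $P$, $Q$ and $PQ$ is a stabiliser, but the example does not say which. We will see that fitting a state to examples with $k=2$ is $\mathsf{NP}$-hard.

In this paper we show that prediction is nevertheless possible, in time $n^{O(\log(1/\gamma))}$ at accuracy $\gamma$, for every $k\le n$. The learner never identifies a stabiliser. It records sums modulo $2$ of low-degree monomials over small subgroups of the measured group, and does linear algebra on these sums. We then show that the running time is optimal, up to a constant in the exponent, under a standard assumption on learning parity with noise. Under that assumption, exact polynomial-time simulation does not imply efficient learning even within the stabiliser formalism.

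Section~\ref{sec:model} defines the model and discusses earlier work. Section~\ref{sec:stab} recalls the stabiliser formalism and proves the main lemma. Section~\ref{sec:learn} gives the learner and Section~\ref{sec:hard} the lower bounds. Section~\ref{sec:doped} treats states prepared with a few non-Clifford gates, and Section~\ref{sec:conc} lists what remains open.

\section{Learning under stabiliser projectors in the PAC model}
\label{sec:model}

We identify a two-outcome measurement $\{E,I-E\}$ with the operator $E$. Let $\M_k$ be the set of measurements
\begin{equation}\label{eq:proj}
E=\prod_{j=1}^k\frac{I+Q_j}{2},
\end{equation}
where $Q_1,\dots,Q_k$ are commuting Hermitian Pauli operators on $n$ qubits. A measurement is described by the list of the $Q_j$. The class studied in~\cite{rocchetto} is $\M_1$, and $\M=\M_n$ contains every stabiliser projector.

\begin{definition}
A PAC learner for a set of states $\mathcal V$ under $\M_k$ receives parameters $\gamma,\varepsilon,\delta\in(0,1/2)$ and examples $(E_i,\Tr(E_i\rho))$. Here $\rho\in\mathcal V$ is unknown and the $E_i$ are drawn independently from an unknown distribution $\mathcal D$ on $\M_k$. For every $\rho$ and $\mathcal D$, with probability at least $1-\delta$, the learner must output a program $h$ such that
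$$
\Pr_{E\sim\mathcal D}\big[\,|h(E)-\Tr(E\rho)|>\gamma\,\big]\le\varepsilon .
$$
The running time includes the time needed to evaluate $h$.
\end{definition}

Throughout, $n\ge2$ and
$$
d=\lceil\log_2(1/\gamma)\rceil,\qquad\text{so that}\qquad d\ge2\quad\text{and}\quad\gamma/2<2^{-d}\le\gamma .
$$
Unlike~\cite{rocchetto,yoganathan}, we do not require that $h(E)=\Tr(E\sigma)$ for a state $\sigma$. Theorem~\ref{th:state} shows why this freedom is needed.

Our lower bounds use the following problem~\cite{bfkl}.

\begin{definition}
An LPN sample of dimension $N$ and noise rate $\eta$ is a pair $(a,a\cdot\xi+e)$. The secret $\xi\in\F^N$ is chosen uniformly once, $a\in\F^N$ is uniform, and $e$ is an independent bit equal to $1$ with probability $\eta$. LPN is \emph{hard at rate} $\eta=\eta(N)$ if no randomised polynomial-time algorithm distinguishes a source of such samples from a source of uniform pairs with constant advantage for all large $N$.
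\end{definition}

At constant rate the best known algorithms take time $2^{O(N/\log N)}$~\cite{bkw}. Hardness is also conjectured at rate $N^{-c}$ for every $0<c<1$. The case $c=1/2$ underlies Alekhnovich's cryptosystem~\cite{alekhnovich}.

The closest earlier results concern the readout of one qubit. Gollakota and Liang~\cite{gl} showed that learning stabiliser states under $\M_1$ is LPN-hard when the labels are corrupted by noise. Our lower bounds hold when the state and the labels are both exact. Liang~\cite{liang} showed that properly learning Clifford \textit{circuits} from Pauli measurements, with inverse-polynomial error, is $\mathsf{NP}$-hard. Yoganathan~\cite{yoganathan} gave a condition under which simulation implies learning. Some condition is needed, because of a general cryptographic obstruction noted in~\cite{aaronson}. Anshu and Arunachalam~\cite[Question 13]{survey} asked for the time complexity of PAC-learning states prepared with $t$ $T$ gates. A learner that chooses its own measurements can identify stabiliser states, and states with few $T$ gates, efficiently~\cite{montanaro,gikl}. Those algorithms do not apply when the measurements come from $\mathcal D$. We know of no earlier polynomial-time learner for $\M_2$.

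\section{Stabiliser formalism}
\label{sec:stab}

Every element of the Pauli group $\Pn$ can be written uniquely as $P=i^cZ^zX^x$, with $z,x\in\F^n$ and $c=c_0+2c_1$ for bits $c_0,c_1$. We call $(c_0,c_1,z,x)\in\F^{2n+2}$ the \textit{check vector} of $P$. The \textit{degree} of a function $\Pn\to\F$ is its degree as a multilinear polynomial in these bits. For a tuple $B=(P_1,\dots,P_j)$ and $u\in\F^j$ we write $B^u=P_1^{u_1}\cdots P_j^{u_j}$. The next lemma is standard; see~\cite{ddm}.

\begin{lemma}\label{lem:quad}
For fixed $B$, the bit $c_1$ of $B^u$ has degree at most $2$ in $u$, and the other bits of its check vector are linear in $u$. For a fixed Clifford unitary $C$, the same holds for the check vector of $CPC^\dagger$ as a function of the check vector of $P$.
\end{lemma}

\begin{proof}
The vectors $z$ and $x$ add under multiplication, and
\begin{equation}\label{eq:phase}
c(B^u)=\sum_a u_a\,c(P_a)+2\sum_{a<b}u_au_b\;x(P_a)\cdot z(P_b)\pmod 4 .
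\end{equation}
The two lowest binary digits of a sum of bits are the first two elementary symmetric polynomials of those bits. This proves the first claim. For the second, take $B$ to be the list of the conjugates by $C$ of $iI,-I,Z_1,\dots,Z_n,X_1,\dots,X_n$, and take $u$ to be the check vector of $P$.
\end{proof}

A \textit{stabiliser group} is an Abelian subgroup of $\Pn$ that does not contain $-I$. Its elements are Hermitian, and it is a vector space over $\F$. If it has order $2^\ell$, some Clifford unitary conjugates it to $\langle Z_1,\dots,Z_\ell\rangle$. The \textit{stabiliser state} of a stabiliser group $S$ is $\rho=2^{-n}\sum_{s\in S}s$. As in~\cite{rocchetto}, it may be mixed.

If the $Q_j$ in Eq.~\eqref{eq:proj} generate $-I$, then $E=0$. This is detected by Gaussian elimination, and our learners predict $0$ and skip the example. Otherwise the $Q_j$ generate a stabiliser group $A$, and $E$ equals $\Pi_A=|A|^{-1}\sum_{P\in A}P$. Write $\pm S=S\cup(-S)$ and set
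$$
y(A)=\Tr(\Pi_A\rho),\qquad \alpha(A)=\log_2[A:A\cap\pm S],\qquad \beta(A)=\log_2[A:A\cap S].
$$
The following is the usual overlap formula (compare~\cite{ag}).

\begin{lemma}\label{lem:overlap}
Either $\beta(A)=\alpha(A)$ and $y(A)=2^{-\alpha(A)}$, or $\beta(A)=\alpha(A)+1$ and $y(A)=0$.
\end{lemma}

\begin{proof}
For $P\in A$, the value $\Tr(P\rho)$ is $1$ on $S$, $-1$ on $-S$ and $0$ elsewhere. Hence $y(A)=(|A\cap S|-|A\cap(-S)|)/|A|$. The set $A\cap(-S)$ is either empty or a coset of $A\cap S$.
\end{proof}

We now turn upper bounds on $\alpha$ and $\beta$ into linear conditions. For a tuple $B\in A^j$, define its \textit{moment vector} $\mu_D(B)$ to be the linear functional
$$
f\longmapsto\sum_{u\in\F^j}f(B^u)\pmod 2
$$
on the functions $f:\Pn\to\F$ of degree at most $D$. We store it as the list of its values on the monomials, which has length
$$
N_D=\sum_{a\le D}\binom{2n+2}{a}.
$$
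Let $W_{j,D}(A)$ be the span of the vectors $\mu_D(B)$, where $B$ runs over the $j$-element sublists of the given generators of $A$. If there are fewer than $j$ generators, this space is zero. It can be computed without knowing $S$.

For a subgroup $G\subseteq\Pn$, call $f$ \textit{$G$-invariant} if $f(sP)=f(P)$ for all $s\in G$ and $P\in\Pn$. Let $K_D(G)$ be the linear space of functionals that vanish on all $G$-invariant functions of degree at most $D$.

\begin{lemma}[Moment lemma]\label{lem:moment}
For all stabiliser groups $A,S$ and every $j\ge0$,
\begin{align*}
\alpha(A)<j&\iff W_{j,j}(A)\subseteq K_j(\pm S),\\
\beta(A)<j&\iff W_{j,j+1}(A)\subseteq K_{j+1}(S).
\end{align*}
\end{lemma}

\begin{proof}
Let $G=\pm S$ for the first statement and $G=S$ for the second.

Suppose that $[A:A\cap G]<2^j$ and let $B\in A^j$. The homomorphism $\F^j\to A/(A\cap G)$ given by $u\mapsto B^u$ has a nonzero vector $v$ in its kernel. For $G$-invariant $f$ we have $f(B^{u+v})=f(B^vB^u)=f(B^u)$. The terms of $\sum_uf(B^u)$ therefore cancel in pairs.

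Suppose instead that $[A:A\cap G]\ge2^j$. Choose a list $B$ of $j$ generators that are independent in $A/(A\cap G)$. We must find a $G$-invariant $f$ of the permitted degree with $\sum_uf(B^u)=1$.

Let $C$ be a Clifford unitary with $CSC^\dagger=\langle Z_1,\dots,Z_\ell\rangle$. If $CPC^\dagger$ has check vector $(c_0,c_1,z,x)$, put
$$
\pi(P)=(z_{\ell+1},\dots,z_n,x),\qquad g(P)=c_1 .
$$
By Lemma~\ref{lem:quad}, the coordinates of $\pi$ are linear and $g$ has degree at most $2$. The map $\pi$ is a homomorphism, and the Hermitian elements of its kernel are those of $\pm S$. Multiplying $i^cZ^zX^x$ on the left by a product of $Z$ operators does not change $c$. Hence
\begin{equation}\label{eq:g}
g(sP)=g(P)\quad\text{and}\quad g(-sP)=g(P)+1\qquad\text{for }s\in S .
\end{equation}

If $u\mapsto\pi(B^u)$ is injective, choose a linear map $\varphi$ into $\F^j$ such that $u\mapsto\varphi(\pi(B^u))$ is bijective. Let $f$ be the product of the $j$ coordinates of $\varphi\circ\pi$. It is $\pm S$-invariant, has degree at most $j$, and equals $1$ at $B^u$ for exactly one $u$. This case always applies when $G=\pm S$.

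Otherwise $G=S$, and every nonzero $v$ in the kernel of $u\mapsto\pi(B^u)$ has $B^v\in-S$. There is only one such $v$, since two of them would give $B^{v+v'}\in S$. Choose a linear map $\varphi$ into $\F^{j-1}$ such that $u\mapsto\varphi(\pi(B^u))$ is surjective. Let $f$ be the product of $g$ and the $j-1$ coordinates of $\varphi\circ\pi$. It is $S$-invariant and has degree at most $j+1$. The $j-1$ coordinates all equal $1$ on exactly one pair $\{u,u+v\}$. The sum is thus $g(B^u)+g(B^vB^u)$, which is $1$ by Eq.~\eqref{eq:g}.
\end{proof}

\section{Learning stabiliser states}
\label{sec:learn}

Our learner also works online. There it sees an arbitrary sequence of measurements, and must predict each label before the label is revealed.

\begin{theorem}[Learning under all stabiliser projectors]\label{th:main}
There is a deterministic online algorithm that, for every $n$-qubit stabiliser state and every sequence of measurements in $\M$, errs by more than $\gamma$ at most $2dN_d$ times. It takes time $\mathrm{poly}(n,d,N_d)$ per measurement. Consequently, stabiliser states are PAC-learnable under $\M$ in time
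$$
n^{O(\log(1/\gamma))}\,\varepsilon^{-1}\log(1/\delta).
$$
For fixed $\gamma$ the learner uses $O(\varepsilon^{-1}n^d\log(n/\delta))$ examples.
\end{theorem}

The proof has three steps. We round the labels so that only $d$ values remain. We describe each large value by membership in one unknown linear space and non-membership in another. We then show that every mistake reveals a new vector in one of these spaces. The last step follows the method of Helmbold, Sloan and Warmuth for nested differences of intersection-closed classes~\cite{hsw}. Lifting examples to low-degree monomials has been used for related problems over $\F$ in~\cite{aroraGe,cdv}.

Define the rounded label by $\hat y(A)=y(A)$ if $y(A)\ge2^{-(d-2)}$, and $\hat y(A)=2^{-d}$ otherwise. In the second case Lemma~\ref{lem:overlap} gives $0\le y(A)\le2^{-(d-1)}$. So $|\hat y(A)-y(A)|\le2^{-d}\le\gamma$ always, and it suffices to predict $\hat y$.

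For $0\le r\le d-2$ put
$$
F_r^+(A)=W_{r+1,r+2}(A),\qquad F_r^\pm(A)=W_{r,r}(A).
$$
By Lemma~\ref{lem:overlap}, $y(A)=2^{-r}$ if and only if $\beta(A)\le r\le\alpha(A)$. Lemma~\ref{lem:moment} then gives
\begin{equation}\label{eq:level}
\hat y(A)=2^{-r}\iff F_r^+(A)\subseteq K_{r+2}(S)\ \text{ and }\ F_r^\pm(A)\not\subseteq K_r(\pm S).
\end{equation}
Algorithm~\ref{alg:learn} collects subspaces $L_r^+$ and $L_r^\pm$ of the two unknown spaces. Algorithm~\ref{alg:pred} evaluates Eq.~\eqref{eq:level} with these subspaces in their place.

\begin{algorithm}[H]
\caption{Learning}\label{alg:learn}
\textbf{Input:} a sequence of examples $(A,y(A))$\\
\textbf{Output:} spaces $L_r^+$ and $L_r^\pm$ for $0\le r\le d-2$
\begin{algorithmic}[1]
\State set all the spaces to $\{0\}$
\For{each example}
\State compute the prediction $p$ with Algorithm~\ref{alg:pred}
\If{$p=2^{-r}$ for some $r\le d-2$, and $\hat y(A)\ne p$}
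\State $L_r^\pm\gets L_r^\pm+F_r^\pm(A)$
\ElsIf{$p=2^{-d}$, and $\hat y(A)=2^{-r}$ for some $r\le d-2$}
\State $L_r^+\gets L_r^++F_r^+(A)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Predictions}\label{alg:pred}
\textbf{Input:} the current spaces and generators of a group $A$\\
\textbf{Output:} a prediction of $\hat y(A)$
\begin{algorithmic}[1]
\For{$r=0$ to $d-2$}
\If{$F_r^+(A)\subseteq L_r^+$ and $F_r^\pm(A)\not\subseteq L_r^\pm$}
\State \Return $2^{-r}$
\EndIf
\EndFor
\State \Return $2^{-d}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We show that the inclusions
\begin{equation}\label{eq:inv}
L_r^+\subseteq K_{r+2}(S),\qquad L_r^\pm\subseteq K_r(\pm S)
\end{equation}
are preserved, and that every wrong prediction of $\hat y$ enlarges one of the stored spaces.

Suppose that the prediction $2^{-r}$, with $r\le d-2$, is wrong. Then $F_r^+(A)\subseteq L_r^+\subseteq K_{r+2}(S)$, so Eq.~\eqref{eq:level} forces $F_r^\pm(A)\subseteq K_r(\pm S)$. The update therefore preserves Eq.~\eqref{eq:inv}. It enlarges $L_r^\pm$, because the prediction required $F_r^\pm(A)\not\subseteq L_r^\pm$.

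Suppose that the prediction is $2^{-d}$ but $\hat y(A)=2^{-r}$ with $r\le d-2$. By Eq.~\eqref{eq:level} we have $F_r^+(A)\subseteq K_{r+2}(S)$, so the update preserves Eq.~\eqref{eq:inv}. Eqs.~\eqref{eq:level} and~\eqref{eq:inv} also give $F_r^\pm(A)\not\subseteq L_r^\pm$. Since the test for $r$ failed, we must have had $F_r^+(A)\not\subseteq L_r^+$. Hence $L_r^+$ grows.

There are fewer than $2d$ spaces, each of dimension at most $N_d$. The number of mistakes is thus at most $M=2dN_d$. Computing $W_{j,D}(A)$ requires evaluating $N_D$ monomials at no more than $2^j\binom nj\le\binom{2n}{j}$ Pauli operators. The rest is Gaussian elimination. This gives the time bound, and $N_d\le(2n+3)^d$.

For PAC learning we use the standard conversion~\cite{angluin}. Feed random examples to Algorithm~\ref{alg:learn}, and stop when the current hypothesis predicts $\hat y$ correctly on $q=\lceil\varepsilon^{-1}\ln((M+1)/\delta)\rceil$ consecutive examples. At most $M+1$ hypotheses occur, so at most $(M+1)q$ examples are used. A hypothesis with error probability above $\varepsilon$ survives $q$ fresh examples with probability at most $\delta/(M+1)$. A union bound completes the proof.
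\end{proof}

Two remarks follow from the proof. First, any estimate of $y(A)$ within $\gamma/2$ determines $\hat y(A)$. A training set of size $m$ can therefore be produced by repeating each measurement $O(\gamma^{-2}\log(m/\delta))$ times. Second, under $\M_k$ every nonzero label is at least $2^{-k}$. Taking $d=k+2$ and reporting $0$ in place of $2^{-d}$ learns the \textit{exact} probabilities in time $n^{O(k)}$. For $k=n$ the time is $2^{O(n)}$, since $N_d\le2^{2n+2}$, whereas there are $2^{\Theta(n^2)}$ stabiliser states.

\section{Limits on efficient learning}
\label{sec:hard}

For fixed error parameters, $O(n)$ examples suffice if computation is free~\cite{aaronson}. The much larger number in Theorem~\ref{th:main} is nevertheless close to optimal for efficient learners.

\begin{theorem}[Hardness with exact labels]\label{th:lpn}
Consider PAC learners for stabiliser states under $\M$, with $\varepsilon=\delta=1/10$.
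\begin{enumerate}
\item[(a)] If LPN is hard at some constant rate $\eta<1/2$, no learner runs in time $\mathrm{poly}(n,1/\gamma)$.
\item[(b)] Fix $\gamma<1/4$ and $0<c<1$. If LPN is hard at rate $N^{-c}$, no polynomial-time learner with accuracy $\gamma$ uses $o(n^{c(d-2)})$ examples.
\end{enumerate}
Both statements hold even if the target is a tensor product of GHZ states and qubits in $\ket0$, and all measurements are diagonal in the computational basis.
\end{theorem}

For any one value of $c$, part (b) excludes running times of the form $f(\gamma)\,n^{o(\log(1/\gamma))}$, whatever the function $f$. If its assumption holds for every $c<1$, the optimal exponent of $n$ in the number of examples lies between $d-2$ and $d$.

As in the approach of Daniely, Linial and Shalev-Shwartz~\cite{dls}, we use the learner to distinguish a structured source from a random one. The reduction has to supply exact labels without knowing the LPN noise. We arrange this with a linear code, in the way that codes are used for secret sharing~\cite{ccghv}. Call a pair $H\in\F^{k\times\ell}$, $\tau\in\F^k$ \textit{$\Delta$-separating} if
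\begin{enumerate}
\item[(i)] $Hu\ne\tau$ for every $u$ of Hamming weight less than $\Delta$;
\item[(ii)] $\lambda^{\mathsf T}H$ has weight at least $\Delta$ for every nonzero $\lambda\in\F^k$.
\end{enumerate}
By (ii), $H$ still has rank $k$ after fewer than $\Delta$ columns are deleted.

Let $\iota=(1,0,\dots,0)\in\F^L$. A source of independent, identically distributed vectors $v\in\F^L$ is \textit{$p$-structured} if some $w$ with $\iota\cdot w=1$ satisfies $\Pr[v\cdot w=1]\le p$. It is \textit{symmetric} if $v+\iota$ has the same distribution as $v$.

\begin{lemma}\label{lem:red}
Let $(H,\tau)$ be $\Delta$-separating, with $\Delta\ge1$. Suppose that a learner on $n=\ell L$ qubits, with $\gamma<2^{-k-1}$ and $\varepsilon=\delta=1/10$, uses $m$ examples, where
\begin{equation}\label{eq:cond}
(m+1)\binom{\ell}{\Delta}p^\Delta\le\frac1{20}.
\end{equation}
Then there is a test that accepts every $p$-structured source with probability at least $3/4$, and every symmetric source with probability at most $1/2$. It uses one run of the learner and $\mathrm{poly}(n,m)$ further time.
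\end{lemma}

\begin{proof}
To make one example, draw $v_1,\dots,v_\ell$ from the source and a uniform bit $b$. On $\ell$ blocks of $L$ qubits, define
$$
Q_j=(-1)^{\tau_j}\bigotimes_{i=1}^{\ell}Z^{H_{ji}(v_i+b\iota)}\qquad(1\le j\le k).
$$
Let $E$ be the projector in Eq.~\eqref{eq:proj}, and give it the label $b\,2^{-k}$. Run the learner on $m$ such examples. Accept if its hypothesis predicts the label of one more example to within $\gamma$. Reject if the learner exceeds its time bound.

For a symmetric source, the last bit $b$ is independent of the last list $(Q_j)$ and of the training set. Since $2\gamma<2^{-k}$, a prediction is within $\gamma$ of at most one of the two possible labels. The test accepts with probability at most $1/2$.

For a $p$-structured source, consider the stabiliser state
$$
\ket\psi=\left(\frac{\ket{0^L}+\ket w}{\sqrt2}\right)^{\otimes\ell}=2^{-\ell/2}\sum_{u\in\F^\ell}\ket{u_1w,\dots,u_\ell w}.
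$$
Put $e_i=v_i\cdot w$, and let $H_i$ be the $i$th column of $H$. On the basis vector indexed by $u$, the operator $Q_j$ has eigenvalue $(-1)^{\tau_j+\sum_iH_{ji}u_i(e_i+b)}$. Hence
$$
\bra\psi E\ket\psi=\Pr_u\Big[\sum_{i:\,e_i\ne b}u_iH_i=\tau\Big].
$$
Suppose that $e$ has weight less than $\Delta$. If $b=0$, the sum involves fewer than $\Delta$ columns, and the probability is $0$ by (i). If $b=1$, it omits fewer than $\Delta$ columns, and the probability is exactly $2^{-k}$ by (ii). So each label is the true one except with probability at most $\binom\ell\Delta p^\Delta$.

The measurements are independent and identically distributed, so with true labels the test would accept with probability at least $1-\delta-\varepsilon=4/5$. By Eq.~\eqref{eq:cond}, it accepts with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lpn}]
We begin with (b). Put $k=d-2\ge1$, so that $\gamma<2^{-k-1}$. Let $H$ consist of $k$ copies of the $k\times k$ identity matrix side by side, and let $\tau$ be the all-ones vector. This pair is $k$-separating, with $\ell=k^2$. Turn each sample $(a,b')$ into $v=(b',a)\in\F^{N+1}$. Uniform samples give a symmetric source. LPN samples give an $N^{-c}$-structured source, with $w=(1,\xi)$. Since $n=k^2(N+1)$ and $k$ is constant, $m=o(n^{ck})$ implies Eq.~\eqref{eq:cond} for large $N$. Lemma~\ref{lem:red} then contradicts the assumption.

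For (a), suppose that the learner's time and number of examples are at most $(n/\gamma)^\kappa$, for a constant $\kappa\ge1$. We first reduce the noise, at the cost of a larger dimension. Choose an odd constant $q$ such that
$$
p:=\exp\!\big(-2q(1/2-\eta)^2\big)\le2^{-5(2\kappa+3)} .
$$
From $q$ samples $(a_i,b_i)$ form the multilinear polynomial over $\F$
$$
\mathrm{MAJ}(b_1+a_1\cdot Y,\dots,b_q+a_q\cdot Y)
$$
in $N$ variables $Y$. It has degree at most $q$. Let $v$ be its vector of coefficients, constant term first, of length $L=\sum_{a\le q}\binom Na$.

For LPN samples, let $w$ list the values of the monomials at $\xi$. Then $v\cdot w$ is the majority of the $q$ noise bits, so the source is $p$-structured by Hoeffding's inequality. For uniform samples, flipping all the $b_i$ preserves their distribution and adds $1$ to the polynomial, so the source is symmetric.

Now take $k=5\lceil\log_2L\rceil$, $\ell=2k$, $\Delta=k/5$ and $\gamma=2^{-k-2}$, and choose $(H,\tau)$ uniformly at random. The binary entropy of $1/10$ is below $0.47$, so at most $2^{0.94k}$ vectors in $\F^{2k}$ have weight less than $\Delta$. Condition (i) thus fails with probability at most $2^{0.94k}2^{-k}$. Condition (ii) fails with probability at most $2^k2^{0.94k}2^{-2k}$. Both bounds tend to $0$.

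For large $N$ we have $n/\gamma=2kL\,2^{k+2}\le2^{2k}$. The left side of Eq.~\eqref{eq:cond} is then at most
$$
2\cdot2^{2\kappa k}\cdot2^{2k}\cdot2^{-(2\kappa+3)k}=2^{1-k}.
$$
Lemma~\ref{lem:red} gives a distinguisher with advantage $1/4-o(1)$. It runs in polynomial time because $2^k\le(2L)^5=N^{O(1)}$.
\end{proof}

We next show that the hypothesis cannot be a state. A \textit{simulatable representation} is a set of strings, recognisable in polynomial time, each of which describes a density matrix $\sigma$. We require that $\Tr(E\sigma)$ can be estimated from the string in randomised polynomial time, to any fixed accuracy, for every $E\in\M_2$. Lists of stabiliser generators are one example, but $\sigma$ need not be a stabiliser state.

\begin{theorem}[Hardness of returning a state]\label{th:state}
Fix $\gamma+\varepsilon<1/16$ and $\delta=1/10$. If a polynomial-time PAC learner for stabiliser states under $\M_2$ returns hypotheses $h(E)=\Tr(E\sigma)$ with $\sigma$ in a simulatable representation, then $\mathsf{NP}=\mathsf{RP}$.
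\end{theorem}

\begin{proof}
H\aa stad~\cite{hastad} proved that, for every $\zeta>0$, it is $\mathsf{NP}$-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $1/8-\zeta$ of the clauses. Choose $\zeta$ with $\gamma+\varepsilon<1/16-\zeta/2$.

Use one qubit for each variable and one extra qubit for each clause. For a clause with literals $a,b,c$ and extra bit $u$, take the diagonal projectors onto the events
$$
\{a=0\text{ and }u\oplus b=1\},\qquad\{u=0\text{ and }c=0\}.
$$
Each imposes two affine conditions, so it lies in $\M_2$. If the clause is violated, one of the events occurs whatever the value of $u$. If it is satisfied, neither occurs for $u=a\vee b$.

Run the learner, cut off at its time bound, on the uniform distribution over this list of projectors with all labels $0$. If the formula is satisfiable, these are the true labels of a computational basis state. With probability at least $9/10$ the learner then returns a state with $\mathbb E_E\Tr(E\sigma)\le\gamma+\varepsilon$. In the other case every state has $\mathbb E_E\Tr(E\sigma)\ge1/16-\zeta/2$, because the projectors are diagonal. We distinguish the cases by checking that the output describes a state and estimating this average. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$.
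\end{proof}

\section{Learning states with few non-Clifford gates}
\label{sec:doped}

A state $\rho$ has \textit{nullity at most $t$} if there is a stabiliser group $S$ of order $2^{n-t}$ with $s\rho=\rho$ for all $s\in S$. A $T$ gate on qubit $a$ preserves the stabilisers that commute with $Z_a$, and these form a subgroup of index at most $2$. So a state prepared from $\ket{0^n}$ by Clifford gates and $t\le n$ $T$ gates has nullity at most $t$.

\begin{theorem}\label{th:doped}
States of nullity at most $t$ are PAC-learnable under $\M$ in time
$$
(dn)^{O(d(t+d))}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta)),
$$
even if the labels are given only to within $\gamma/4$. For fixed $\gamma$ the first factor is $n^{O(t+1)}$.
\end{theorem}

The labels $y(A)=\Tr(\Pi_A\rho)$ now take a continuum of values. We show that a short tuple of elements of $A$ certifies a good upper bound on $y(A)$, and use such certificates to build a decision list in the manner of Rivest~\cite{rivest}.

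Choose a Clifford unitary $C$ with $C\rho C^\dagger=\ket{0^{n-t}}\!\bra{0^{n-t}}\otimes\rho_0$. In this section $c(P)$, $z(P)$ and $x(P)$ refer to $CPC^\dagger$, while degrees still refer to the check vector of $P$. Let the \textit{syndrome} $\pi(P)$ be the first $n-t$ bits of $x(P)$. Let $\lambda(P)$ consist of the last $t$ bits of $z(P)$ and of $x(P)$. Then $\Tr(P\rho)=0$ if $\pi(P)\ne0$, and otherwise $\Tr(P\rho)$ depends only on $c(P)$ and $\lambda(P)$. In particular $y(A)\le2^{-\dim\pi(A)}$. Set
$$
j=d+2,\qquad D=6j(j+t+1),\qquad \nu(A)=\min\{j,\dim\pi(A)\}.
$$

\begin{lemma}\label{lem:cert}
For every stabiliser group $A$ there is a polynomial $f$ of degree at most $D$, in the check vectors of $2j$ Pauli operators, with two properties. First, $f$ is not identically zero on $A^{2j}$. Second, if a stabiliser group $A'$ has $\nu(A')\le\nu(A)$ and $f$ is not identically zero on $(A')^{2j}$, then
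$$
\nu(A')=\nu(A)\qquad\text{and}\qquad y(A')\le y(A)+2^{-j}.
$$
\end{lemma}

\begin{proof}
For independent uniform $P_1,\dots,P_j\in A$,
$$
\mathbb E\prod_{a=1}^j\frac{I+P_a}2=\Big(\frac{I+\Pi_A}2\Big)^j=\Pi_A+2^{-j}(I-\Pi_A).
$$
Some choice therefore generates a group whose label is at most $y(A)+2^{-j}$. Append $\nu=\nu(A)$ elements of $A$ with independent syndromes, and pad with identities. Enlarging a group cannot increase its label, so we obtain $B\in A^{2j}$ with $y(\langle B\rangle)\le y(A)+2^{-j}$. Choose a linear map $\varphi$ that sends $\pi(\langle B\rangle)$ onto $\F^\nu$.

Let the \textit{record} of a tuple $(P_1,\dots,P_{2j})$ consist of $\varphi(\pi(P_a))$, $\lambda(P_a)$ and $c(P_a)$ for all $a$, and the bits $x(P_a)\cdot z(P_b)$ for all $a<b$. Let $f$ be the indicator that a tuple has the same record as $B$. Then $f(B)=1$, and by Lemma~\ref{lem:quad},
$$
\deg f\le2j(j+2t+3)+2\binom{2j}2\le D .
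$$

Let $B'\in(A')^{2j}$ have $f(B')=1$. Then $\varphi$ maps $\pi(A')$ onto $\F^\nu$, so $\nu(A')=\nu$. If $\nu=j$, then $y(A')\le2^{-j}$ and we are done. If $\nu<j$, both $\pi(A)$ and $\pi(A')$ have dimension $\nu$, and $\varphi$ is injective on each. For every $u$, it follows that $B^u$ has zero syndrome if and only if $(B')^u$ does. These two products have the same $\lambda$ by linearity, and the same $c$ by Eq.~\eqref{eq:phase}. They therefore have the same expected value in $\rho$. Averaging over $u$ gives
$$
y(A')\le y(\langle B'\rangle)=y(\langle B\rangle)\le y(A)+2^{-j}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:doped}]
Let $\Phi(A)$ be the span of the evaluation functionals $f\mapsto f(B)$, for $B\in A^{2j}$, on the polynomials of degree at most $D$. By Lemma~\ref{lem:quad}, the generators of $A$ parametrise $A^{2j}$ by a map of degree at most $2$ in at most $2jn$ bits. A multilinear polynomial of degree at most $2D$ vanishes everywhere if it vanishes on the points of weight at most $2D$. The evaluations at these points therefore span $\Phi(A)$, which can be computed in time $(jn)^{O(D)}$.

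The learner starts with the whole training set. For $\nu=j,j-1,\dots,0$, and within each $\nu$ for $\theta=0,2^{-j},2\cdot2^{-j},\dots,1$, it performs the following step.
\begin{quote}
Let $W$ be the sum of the spaces $\Phi(A')$ over the remaining examples whose given label differs from $\theta$ by more than $3\gamma/4$. Append the rule ``if $\Phi(A)\not\subseteq W$, predict $\theta$''. Remove the examples to which this rule applies.
\end{quote}
The hypothesis uses the first rule that applies, and predicts $0$ if there is none. A removed example did not contribute to $W$, so its true label is within $\gamma$ of its prediction.

We claim that, before step $(\nu,\theta)$, every remaining $A'$ has either $\nu(A')<\nu$, or $\nu(A')=\nu$ and $y(A')\ge\theta$. This holds at the start. Assume it for some step, and let $A$ be a remaining example with $\nu(A)=\nu$ and $y(A)<\theta+2^{-j}$. Take $f$ from Lemma~\ref{lem:cert}. If $A'$ remains and $f$ is not identically zero on $(A')^{2j}$, then
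$$
\theta\le y(A')<\theta+2^{1-j}\le\theta+\gamma/2 .
$$
Such an $A'$ does not contribute to $W$. Hence every functional in $W$ vanishes on $f$, while some functional in $\Phi(A)$ does not, and $A$ is removed. This proves the claim for the next step. It also shows that no example survives the last step.

The hypothesis is therefore within $\gamma$ of the true label on the entire training set. It is described by $\Lambda=(jn)^{O(D)}$ bits, whatever the number $m$ of examples. As in Occam's razor~\cite{behw}, the probability that some such hypothesis fits the training set and has error probability above $\varepsilon$ is at most $2^\Lambda(1-\varepsilon)^m$. Taking $m=\lceil\varepsilon^{-1}(\Lambda+\ln(1/\delta))\rceil$ completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For an unknown stabiliser input, all marginal probabilities of Clifford circuits can be PAC-learned in polynomial time at any fixed accuracy. Two features of the Pauli case are lost, under the assumptions of Section~\ref{sec:hard}. The hypothesis can no longer be a simulatable state, and the exponent in the number of examples grows linearly with the number of bits of accuracy.

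We have located that exponent only between $d-2$ and $d$. One unit of the gap comes from the quadratic function $g$ in Lemma~\ref{lem:moment}, which tracks the signs of Pauli operators. It would be interesting to know whether the signs really have this cost. We also do not know whether the exponent $O(d(t+d))$ in Theorem~\ref{th:doped} can be reduced to $O(t+d)$. Finally, one may accept an arbitrary set of outcomes of the $k$ measured qubits, or choose the Pauli operators adaptively. How does the cost of learning then depend on $k$?

\begin{thebibliography}{99}
\bibitem{aaronson} S. Aaronson. The learnability of quantum states. \textit{Proc. R. Soc. A} 463, 3089--3114, 2007.
\bibitem{ag} S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. \textit{Phys. Rev. A} 70, 052328, 2004.
\bibitem{alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. \textit{FOCS}, 2003.
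\bibitem{angluin} D. Angluin. Queries and concept learning. \textit{Machine Learning} 2, 1988.
\bibitem{survey} A. Anshu and S. Arunachalam. A survey on the complexity of learning quantum states. arXiv:2305.20069.
\bibitem{aroraGe} S. Arora and R. Ge. New algorithms for learning in presence of errors. \textit{ICALP}, 2011.
\bibitem{bfkl} A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. \textit{CRYPTO}, 1993.
\bibitem{bkw} A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \textit{J. ACM} 50, 2003.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. \textit{Inform. Process. Lett.} 24, 1987.
\bibitem{cdv} A. Chen, A. De and A. Vijayaraghavan. Learning a mixture of two subspaces over finite fields. \textit{ALT}, 2021. arXiv:2010.02841.
\bibitem{ccghv} H. Chen, R. Cramer, S. Goldwasser, R. de Haan and V. Vaikuntanathan. Secure computation from random error correcting codes. \textit{EUROCRYPT}, 2007.
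\bibitem{dls} A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. \textit{STOC}, 2014.
\bibitem{ddm} J. Dehaene and B. De Moor. The Clifford group, stabilizer states, and linear and quadratic operations over GF(2). \textit{Phys. Rev. A} 68, 042318, 2003.
\bibitem{gl} A. Gollakota and D. Liang. On the hardness of PAC-learning stabilizer states with noise. \textit{Quantum} 6, 2022. arXiv:2102.05174.
\bibitem{gottesman} D. Gottesman. The Heisenberg representation of quantum computers. arXiv:quant-ph/9807006.
\bibitem{gikl} S. Grewal, V. Iyer, W. Kretschmer and D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates. \textit{Quantum} 9, 1907, 2025.
\bibitem{hastad} J. H\aa stad. Some optimal inapproximability results. \textit{J. ACM} 48, 2001.
\bibitem{hsw} D. Helmbold, R. Sloan and M. Warmuth. Learning nested differences of intersection-closed concept classes. \textit{Machine Learning} 5, 1990.
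\bibitem{liang} D. Liang. Clifford circuits can be properly PAC learned if and only if $\mathsf{RP}=\mathsf{NP}$. \textit{Quantum} 7, 2023. arXiv:2204.06638.
\bibitem{montanaro} A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.
\bibitem{rivest} R. Rivest. Learning decision lists. \textit{Machine Learning} 2, 1987.
\bibitem{rocchetto} A. Rocchetto. Stabiliser states are efficiently PAC-learnable. \textit{Quantum Inf. Comput.} 18(7\&8), 2018. arXiv:1705.00345.
\bibitem{yoganathan} M. Yoganathan. A condition under which classical simulability implies efficient state learnability. arXiv:1907.08163.
\end{thebibliography}

\end{document}
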